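# Universality of Separable Operator Networks from a Single Cosine Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable operator networks (SepONet) represent a map between function spaces by one branch network and one trunk network per coordinate axis. Yu et al. (2024) proved that they approximate every continuous operator on a compact set, using two approximation theorems of Chen and Chen. We give a short proof that uses no earlier theorem on neural networks. When every activation is a cosine, the networks form an algebra of functions of the input and the query point together, and this algebra is dense by the Stone–Weierstrass theorem. One univariate substitution then restores the prescribed branch activation. The theorem is obtained at full strength, including discontinuous branch activations. The same argument allows any number of trunks with arbitrary Tauber–Wiener activations, a case that Yu et al. left open.

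## 1 Introduction

Operator learning seeks models whose inputs and outputs are functions, such as the map from the data of a partial differential equation to its solution. DeepONet (Lu et al., 2021) pairs a branch network, which reads the input at finitely many sensors, with a trunk network, which reads the query point. To lower the cost of physics-informed training, Yu et al. (2024) introduced SepONet, in which the trunk is a product of networks acting on separate coordinates. Their main theorem says that this restricted architecture is still universal.

Their proof approximates in stages. They show that sine is a Tauber–Wiener function, expand the output functions by a first theorem of Chen and Chen (1995), split each term by angle addition, and approximate the coefficient functionals by a second theorem of Chen and Chen. Most of the work lies in the two quoted theorems. The first supplies coefficients that depend continuously on the function being expanded. The second reduces an arbitrary continuous functional to a network with finitely many sensors.

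We avoid both tasks by treating $G(u)(y_1,y_2)$ as one scalar function of $(u,y_1,y_2)$ and approximating in all three variables at once. The method of applying Stone–Weierstrass to cosine networks and then exchanging the activation is due to Hornik, Stinchcombe and White (1989). Related arguments for infinite-dimensional inputs appear in Sandberg (1991), Stinchcombe (1999) and Ismailov (2024). Bilokopytov and Xanthos (2025, Theorem 2.4) allow any separating space of continuous linear functionals, which covers point sensors. For separable networks on Euclidean domains, Luo and Meng (2026) and Batley et al. (2026) combine a Weierstrass-type theorem with approximation of the individual factors. The closest operator results we know are those of Ismailov (2026), who reproves and extends the unseparated Chen–Chen theorem, and Ding et al. (2026), who treat separate space and time trunks. Both also proceed in stages. Our observation is that a single algebra already has the SepONet form, so the stages are unnecessary. The contributions are:

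1. We prove the theorem of Yu et al. from one application of the Stone–Weierstrass theorem and the definition of a Tauber–Wiener function. A short proof of Stone–Weierstrass is included, so no approximation result is taken on trust.
2. We show that the same argument covers general Tauber–Wiener trunks, which answers the question in their Remark 3.

## 2 Preliminaries

### 2.1 Function Spaces and Activations

All functions are real-valued and all compact sets are nonempty. For a compact metric space $Z$, the space $C(Z)$ of continuous functions carries the maximum norm $\|\cdot\|$.

A function $\sigma:\mathbb R\to\mathbb R$ is **Tauber–Wiener** (TW) if every continuous function on a compact interval can be approximated uniformly on that interval by finite sums $\sum_i c_i\,\sigma(\lambda_i t+\mu_i)$ with real parameters. Continuity of $\sigma$ is not required. A function $g$ is **sinusoidal** if $g(t)=\alpha\cos(\lambda t+\varphi)$ with $\alpha\lambda\neq0$.

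### 2.2 Separable Operator Networks (SepONet)

Let $u\in C(K)$ be an input function and let $y=(y_1,\dots,y_d)$, with $y_\nu\in\mathbb R^{d_\nu}$, be a query point. The networks considered here are

$$
G_{\boldsymbol\theta}(u)(y)=\sum_{k=1}^r\ \underbrace{\sum_{i=1}^n c_i^k\,\sigma\Big(\sum_{j=1}^m\xi_{ij}^k\,u(x_j)+\theta_i^k\Big)}_{\text{branch}}\ \prod_{\nu=1}^d\underbrace{g_\nu\big(\omega_k^\nu\cdot y_\nu+\zeta_k^\nu\big)}_{\text{trunk }\nu}.
\tag{1}
$$

The parameters $\boldsymbol\theta$ consist of positive integers $n,r,m$, sensors $x_j\in K$, real numbers $c_i^k,\xi_{ij}^k,\theta_i^k,\zeta_k^\nu$, and vectors $\omega_k^\nu\in\mathbb R^{d_\nu}$.

## 3 Universal Approximation Property of SepONet

The following is Theorem 1 of Yu et al. (2024).

**Theorem 1 (Universal approximation by SepONet).** *Let $K$ be a compact subset of a Banach space, and let $\mathcal U\subseteq C(K)$, $K_1\subseteq\mathbb R^{d_1}$ and $K_2\subseteq\mathbb R^{d_2}$ be compact. Let $G:\mathcal U\to C(K_1\times K_2)$ be continuous, let $\sigma$ be TW, and let $g$ be sinusoidal. For every $\epsilon>0$ there is a network (1), with $d=2$ and $g_1=g_2=g$, such that*

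$$
|G(u)(y)-G_{\boldsymbol\theta}(u)(y)|<\epsilon\qquad\text{for all }u\in\mathcal U,\ y\in K_1\times K_2 .
$$

*Proof.* See Appendix A.2. ∎

**Corollary 1 (General trunks).** *Let $K$ and $\mathcal U$ be as above, let $K_\nu\subseteq\mathbb R^{d_\nu}$ be compact for $\nu=1,\dots,d$, and let each of $\sigma,g_1,\dots,g_d$ be TW or sinusoidal. Then every continuous $G:\mathcal U\to C(K_1\times\dots\times K_d)$ can be approximated to any accuracy by networks (1), uniformly in $u$ and $y$.*

*Proof.* See Appendix A.3. ∎

**Remark 1.** The original statement also asks that $G$ take values in a compact set. This is automatic, and we do not use it.

**Remark 2.** In the proof of Theorem 1, the sensors, the rank and all trunk parameters come from a single element of the cosine algebra. There are finitely many sensors because that element is a finite sum. Its trunk factors already have the required form and are never modified.

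**Remark 3.** The case $d=1$ of Corollary 1 is the operator theorem of Chen and Chen (1995, Theorem 5), which is therefore a consequence of the present argument.

## 4 Discussion

Table 1 compares the ingredients of the available proofs. The fourth row is the shortest route we can assemble from the other works cited above. Relative to that route, our proof removes the separate density theorem for each factor, the proof that sine is TW, and the approximation and re-expansion of the trunk factors.

**Table 1.** Ingredients of proofs of Theorem 1 and of closely related results.

| Proof | Ingredients |
|---|---|
| Yu et al. (2024) | Weierstrass theorem; density of trigonometric polynomials; sine is TW; Chen–Chen theorem for compact families of functions; Chen–Chen theorem for functionals |
| Ismailov (2026), one trunk and continuous activation | Stone–Weierstrass; Hahn–Banach; density of ridge networks; partition of unity; Riesz representation and Arzelà–Ascoli to obtain point sensors |
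| Ding et al. (2026), space and time trunks | Universal approximation for operators; Stone–Weierstrass; universal approximation for functions |
| Factor by factor | Stone–Weierstrass for sums of products; Stone–Weierstrass again for the networks in each factor; sine is TW; error estimate for products |
| This paper | Stone–Weierstrass once; one substitution from the definition of TW |

Like the original theorem, these results are qualitative. They give no bound on the rank, width or number of sensors, and they say nothing about training. They also control only function values, whereas a physics-informed loss involves derivatives.

## References

- R. T. Batley, A. Kichline and S. Saha. Separable neural architectures: a structured capacity allocation primitive for prediction, generation and PDE solution. arXiv:2606.14934, 2026.
- E. Bilokopytov and F. Xanthos. A universal approximation theorem and its applications to vector lattice theory. arXiv:2507.20219, 2025.
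- T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Transactions on Neural Networks* 6:911–917, 1995.
- S. Ding, Y. Tian, L. Qin, H. Ma, G. Su and R. Yang. Spatiotemporal decoupled physics-informed Stone-Weierstrass neural operator for long-time prediction of time-dependent parametric PDEs. arXiv:2605.15754, 2026.
- K. Hornik, M. Stinchcombe and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks* 2:359–366, 1989.
- V. Ismailov. Universal approximation theorem for neural networks with inputs from a topological vector space. arXiv:2409.12913, 2024.
- V. Ismailov. Topological DeepONets and a generalization of the Chen–Chen operator approximation theorem. arXiv:2603.11972, 2026.
- E. Landau. Über die Approximation einer stetigen Funktion durch eine ganze rationale Funktion. *Rendiconti del Circolo Matematico di Palermo* 25:337–345, 1908.
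- L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence* 3:218–229, 2021.
- Y. Luo and D. Meng. Separable neural networks: approximation theory, NTK regime, and preconditioned gradient descent. *ICLR*, 2026.
- I. W. Sandberg. Approximation theorems for discrete-time systems. *IEEE Transactions on Circuits and Systems* 38:564–566, 1991.
- D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *Proceedings of the 23rd ACM National Conference*, 517–524, 1968.
- M. Stinchcombe. Neural network approximation of continuous functionals and continuous functions on compactifications. *Neural Networks* 12:467–477, 1999.
- M. H. Stone. The generalized Weierstrass approximation theorem. *Mathematics Magazine* 21:167–184 and 237–254, 1948.
- X. Yu, S. Hooten, Z. Liu, Y. Zhao, M. Fiorentino, T. Van Vaerenbergh and Z. Zhang. Separable operator networks. arXiv:2407.11253, 2024.

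## Appendix A Proof of Universal Approximation for SepONet

We first record the one auxiliary result, and then prove Theorem 1 and Corollary 1. A reader who knows the Stone–Weierstrass theorem can go directly to A.2.

### A.1 Auxiliary Result

**Theorem 2 (Stone–Weierstrass; see Stone, 1948).** *Let $Z$ be a compact metric space. If a linear subspace $\mathcal A\subseteq C(Z)$ contains $1$, is closed under multiplication and separates points, then it is dense in $C(Z)$.*

The proof below is included for completeness. It uses the kernel of Landau (1908), normalized as in Shepard (1968), and we claim no novelty for it.

*Proof.* Fix $F\in C(Z)$ and $\delta>0$. The compact set $E=\{(z,z'):|F(z)-F(z')|\ge\delta\}$ is covered by the open sets $\{(z,z'):f(z)\ne f(z')\}$, $f\in\mathcal A$. Hence there are finitely many $f_j\in\mathcal A$ such that $\rho(z,z')=\sum_j(f_j(z)-f_j(z'))^2$ is positive on $E$. Rescale the $f_j$ so that $\rho\le1$ everywhere, and choose $\eta\in(0,\frac12)$ with $\rho\ge2\eta$ on $E$.

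Choose $z_1,\dots,z_M$ so that the open sets $\{\rho(\cdot,z_l)<\eta\}$ cover $Z$. For a positive integer $p$, the functions

$$
h_l=\frac1M\big(1-\rho(\cdot,z_l)\big)^p,\qquad D=\sum_l h_l,\qquad P=\sum_lF(z_l)\,h_l
$$

belong to $\mathcal A$, and $(1-\eta)^p/M\le D\le1$. Splitting the indices according to whether $(z,z_l)\in E$ gives

$$
\Big|F(z)-\frac{P(z)}{D(z)}\Big|\le\sum_l|F(z)-F(z_l)|\,\frac{h_l(z)}{D(z)}\le\delta+2M\|F\|\Big(\frac{1-2\eta}{1-\eta}\Big)^p .
$$

Fix $p$ so that the right side is less than $2\delta$. The series $P/D=\sum_{s\ge0}P(1-D)^s$ converges uniformly and its partial sums lie in $\mathcal A$. One of them is therefore within $3\delta$ of $F$. ∎

### A.2 Proof of Theorem 1

Since $\cos t=\alpha^{-1}g((t-\varphi)/\lambda)$, and these constants can be absorbed into the parameters of (1), we may take $g=\cos$. The function $F(u,y)=G(u)(y)$ is continuous on the compact metric space $Z=\mathcal U\times K_1\times K_2$, because

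$$
|F(u',y')-F(u,y)|\le\|G(u')-G(u)\|+|G(u)(y')-G(u)(y)|\to0\quad\text{as }(u',y')\to(u,y).
$$

**Step 1: the cosine algebra.** Let $L_0$ consist of the functions $u\mapsto\sum_j a_j\,u(x_j)+b$ on $\mathcal U$, with real coefficients and any finite set of sensors $x_j\in K$. Let $L_1$ and $L_2$ consist of the affine functions on $K_1$ and $K_2$. Each $L_\nu$ is a vector space of continuous functions that contains the constants and separates the points of its domain. For $L_0$, this last property just says that distinct functions differ at some point of $K$. Put

$$
\mathcal A=\operatorname{span}\big\{\cos\ell^0(u)\,\cos\ell^1(y_1)\,\cos\ell^2(y_2):\ \ell^\nu\in L_\nu\big\}\subseteq C(Z).
$$

- Taking every $\ell^\nu=0$ shows that $1\in\mathcal A$.
- The identity $2\cos\ell\,\cos\ell'=\cos(\ell+\ell')+\cos(\ell-\ell')$, used in each of the three factors, shows that $\mathcal A$ is closed under multiplication.
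- Two distinct points of $Z$ differ in some component $\nu$. Choose $\ell^\nu$ equal to $0$ at one and $\pi$ at the other, and take the other two functions to be zero. The product then takes the values $1$ and $-1$, so $\mathcal A$ separates points.

By Theorem 2, there are $\gamma_k\in\mathbb R$, $\ell_k\in L_0$ and trunk parameters $\omega_k^\nu,\zeta_k^\nu$ such that, on all of $Z$,

$$
\Big|G(u)(y)-\sum_{k=1}^r\gamma_k\cos\ell_k(u)\,\cos(\omega_k^1\cdot y_1+\zeta_k^1)\,\cos(\omega_k^2\cdot y_2+\zeta_k^2)\Big|<\frac\epsilon2 .
\tag{2}
$$

List the sensors that occur as $x_1,\dots,x_m$. Allowing zero coefficients, write $\ell_k(u)=\sum_{j=1}^m a_j^k\,u(x_j)+b_k$.

**Step 2: the branch activation.** The compact sets $\ell_1(\mathcal U),\dots,\ell_r(\mathcal U)$ lie in a compact interval $I$. Since $\sigma$ is TW, for each $k$ there are real $c_i^k,\lambda_i^k,\mu_i^k$ with

$$
\Big|\gamma_k\cos t-\sum_{i=1}^n c_i^k\,\sigma(\lambda_i^kt+\mu_i^k)\Big|<\frac{\epsilon}{2r}\qquad(t\in I),
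\tag{3}
$$

where we pad with zero terms to obtain a common $n$. In (2), replace each $\gamma_k\cos\ell_k(u)$ by the sum in (3) at $t=\ell_k(u)$. The trunk factors have absolute value at most $1$, so the total error is less than $\epsilon/2+r\cdot\epsilon/(2r)=\epsilon$. The resulting expression is the network (1) with

$$
\xi_{ij}^k=\lambda_i^k a_j^k,\qquad\theta_i^k=\lambda_i^kb_k+\mu_i^k .\qquad ∎
$$

### A.3 Proof of Corollary 1

Write $y_0=u$ and $g_0=\sigma$. Step 1 applies unchanged to $d+1$ factors. Given $\epsilon>0$, it yields $\gamma_k\in\mathbb R$ and $\ell_k^\nu\in L_\nu$ such that, for all $u$ and $y$,

$$
\Big|G(u)(y)-\sum_{k=1}^r\gamma_k\prod_{\nu=0}^d\cos\ell_k^\nu(y_\nu)\Big|<\frac\epsilon2 .
\tag{4}
$$

Let $I$ be a compact interval containing the ranges of all the $\ell_k^\nu$, and let $\delta>0$. For each $\nu$ there is a finite sum $q_\nu(t)=\sum_i c_{\nu i}\,g_\nu(\lambda_{\nu i}t+\mu_{\nu i})$ with $|q_\nu-\cos|\le\delta$ on $I$. This holds by definition if $g_\nu$ is TW, and with $q_\nu=\cos$ if $g_\nu$ is sinusoidal.

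Since $|\cos|\le1$, replacing the cosine in each $\nu$-th factor by $q_\nu$ changes the sum in (4) by at most

$$
\big((1+\delta)^{d+1}-1\big)\sum_{k=1}^r|\gamma_k| ,
$$

which is less than $\epsilon/2$ for small $\delta$. Now multiply out the finite sums $q_1,\dots,q_d$. Each resulting term is a constant multiple of the branch $q_0(\ell_k^0(u))$ times one neuron from each trunk. After renumbering the terms and listing the sensors as before, this is a network (1). ∎
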